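# The Approximation Threshold of Optimal Timelines for Network Growth with Exponentially Decaying Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—The links of a growing network are often recorded at a coarser resolution than the one at which they formed. DiTursi, Kaminski and Bogdanov proposed to repair such data by finding the timeline of maximum likelihood. They showed that this problem is NP-hard, and gave an approximation guarantee only for splitting one time step in two.**

**We determine the approximability of the whole problem for simple networks under preferential attachment with exponentially decaying degrees. The model parameters are fixed, and every link has likelihood at least a spontaneous probability $p_e$. Unless P = NP, the best polynomial-time approximation ratio for the negative log-likelihood is $(2+o(1))\ln\ln(1/p_e)$ as $p_e\to0$. This holds for every positive decay rate and attachment exponent. The lower bound applies even when all links share one timestamp. The matching algorithm handles arbitrary input timelines, and the exponent of its running time depends on $p_e$.**

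***Index Terms*—Temporal networks, Timeline reconstruction, Preferential attachment, Hardness of approximation**

## I. Introduction

Growth models explain a new link by the recent activity of its endpoints. Coarse timestamps hide this explanation, because a link cannot account for another link recorded in the same time step. DiTursi, Kaminski and Bogdanov [1] therefore treat the timeline as a variable. Their *optimal disaggregation (OD)* problem splits a time step so as to maximize the likelihood of the data. Their *optimal temporal resolution (OTR)* problem allows both splitting and merging.

As an example, suppose that $2j$ users form all possible links within one recorded step. None of these links has an explanation, so all are *spontaneous*. If a perfect matching is moved to an earlier step, only its $j$ links must be spontaneous, and every other link joins two recently active users. A large network may contain many overlapping groups of this kind, and a timeline has to choose among them.

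Both problems are shown to be NP-hard in [1], and the recursive heuristic proposed there has no guarantee for the timeline it finally returns. *How close to the optimal timeline can any efficient algorithm come?*

We answer this question for the growth model of [1], with exponential decay, fixed parameters and a likelihood floor $p_e$. Ratios refer to the negative log-likelihood. Write $\Lambda=\ln(1/p_e)$, so that a ratio of $O(\Lambda)$ is trivial. We obtain three results:

• **Lower bound:** For every $\varepsilon>0$ and all sufficiently small $p_e$, it is NP-hard to approximate OD or OTR within $(2-\varepsilon)\ln\Lambda$.

• **Tightness:** A deterministic algorithm, polynomial for each fixed $p_e$, approximates both problems within $2\ln\Lambda+O(1)$.

• **Separation:** For independent cascades with a fixed transmission probability, OD is NP-hard to approximate within $\Omega(\Lambda)$. Growth therefore admits exponentially smaller ratios than diffusion, unless P = NP.

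## II. Preliminaries: Growth with Decaying Memory

The events are the $m$ links of a simple undirected graph $G=(V,E)$. For $F\subseteq E$, let $V(F)$ be the set of endpoints of $F$. A *timeline* is an ordered partition $\Delta=(B_1,\dots,B_T)$ of $E$ into nonempty steps, and $\tau(e)$ is the step of link $e$.

Fix a decay rate $\lambda\in(0,\infty]$ and put $\rho=e^{-\lambda}$, with $0^0=1$. The effective degree and the *weight* of a node are

$$d(v,t)=\sum_{e\ni v,\ \tau(e)<t}\rho^{\,t-1-\tau(e)},\qquad w_t(v)=\frac{d(v,t)}{d(V,t)},$$

where $d(V,t)=\sum_v d(v,t)$ and $w_1=0$. For a link $e=uv$ in step $t$, let $y(e)=w_t(u)w_t(v)$. Given $\alpha>0$ and $p_n\in(0,1]$, its likelihood is

$$\mathcal L(e)=\max\{p_e,\ p_n\,y(e)^\alpha\}.\tag{1}$$

The second term is the growth model of [1]. That paper does not spell out the decay function, and it introduces $p_e$ explicitly only for diffusion. Exponential decay and the floor in (1) are thus our specification. Section IV-B shows that the results are unchanged if the two terms are combined as independent causes, as in [2].

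The *cost* of a link is $c(e)=-\ln\mathcal L(e)$, and $C(\Delta)=\sum_e c(e)$. A link is *spontaneous* if $c(e)=\Lambda$, and *explained* otherwise.

All finite parameters are fixed rationals. Asymptotic notation refers to $p_e\to0$ and is uniform over networks. Hidden constants may depend on $\lambda,\alpha,p_n$ and on a fixed accuracy $\varepsilon$. We take $p_e$ sufficiently small throughout and set

$$\eta=p_e^{1/\alpha},\qquad s=\lceil\Lambda^{3/2}\rceil,\qquad M=\lceil 2s/\eta\rceil.$$

An explained link satisfies $\eta<y(e)\le1/4$ and $c(e)\ge\alpha\ln(1/y(e))\ge\alpha$.

## III. Problem Formulation and Analysis

### A. The problems and the lower bound

**Definition 1.** *OTR*: Given a timeline with timestamps $\tau_0$, minimize $C(\Delta)$ over timelines in which $\tau_0(e)<\tau_0(f)$ implies $\tau(e)\le\tau(f)$.

These are the timelines reachable by disaggregating and then aggregating.

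**Definition 2.** *OD*: Given a timeline and one of its steps, replace that step by an ordered partition of it so as to minimize $C(\Delta)$.

A *snapshot* is an input with a single step. On a snapshot, both problems minimize over all timelines. This case also covers the variant of OTR in which events may be reordered freely.

**Theorem 1.** Fix $\lambda\in(0,\infty]$, $\alpha>0$, $p_n\in(0,1]$ and $\varepsilon\in(0,1)$. For every sufficiently small fixed $p_e$, it is NP-hard to approximate OD or OTR under model (1) within a factor $(2-\varepsilon)\ln\ln(1/p_e)$, even on snapshots.

We first relate timelines to partitions of the links into pieces of bounded size. We then construct a network in which any such partition must solve a set cover instance at each of many nodes.

### B. Timelines and pieces

Step sizes can vary widely, so we measure time by how much of the weight has been replaced. Define

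$$\theta_t=\frac{2|B_t|}{d(V,t+1)}\in(0,1],\qquad \chi_t=\sum_{i<t}\theta_i .$$

We call $\chi_{\tau(e)}$ the *position* of $e$. Let $\beta_t(v)=\deg_{B_t}(v)/(2|B_t|)$, a probability vector. The identity $d(v,t+1)=\rho\,d(v,t)+\deg_{B_t}(v)$ gives

$$w_{t+1}=(1-\theta_t)w_t+\theta_t\beta_t.\tag{2}$$

**Lemma 1.** (a) The links with positions in an interval $[a,a+1)$ satisfy $\sum y(e)\le2$. In particular, at most $2/\eta$ of them are explained.

(b) If $v$ has no link in the steps strictly between $t$ and $t'>t$, then $w_{t'}(v)\le\exp(1-(\chi_{t'}-\chi_t))$.

*Proof.* (a) Let $t_0,\dots,t_1$ be the steps concerned. By (2), each of their weight vectors is dominated by $\mu=w_{t_0}+\sum_{t_0\le i<t_1}\theta_i\beta_i$, which has total mass at most 2. Since $G$ is simple, $\sum y(e)\le\sum_{\{u,v\}}\mu(u)\mu(v)\le2$.

(b) By (2), $w_{t'}(v)\le\prod_{t<i<t'}(1-\theta_i)\le\exp(-(\chi_{t'}-\chi_{t+1}))$. Finally, $\chi_{t+1}\le\chi_t+1$. ∎

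**Lemma 2.** Consider a timeline of cost $C$ with $m'$ explained links, and let $\sigma(v)$ count the spontaneous links at $v$. The explained links can be partitioned into *pieces* $W$ such that:

(a) every piece has at most $M$ links;

(b) $\sum_W|W|\ln|W|\le m'\ln(2s)+C/\alpha$;

(c) if $\nu(v)$ counts the pieces that meet $v$, then
$$\sum_v\max\{0,\nu(v)-\sigma(v)\}\le \frac{4C}{\alpha s}.$$

*Proof.* Cut the real line into half-open windows of length $s$, with a uniformly random offset. Group the explained links by the window containing their position.

Lemma 1(a) gives $\sum_{e\in W}y(e)\le2s$, which proves (a). By Jensen's inequality,

$$\frac1\alpha\sum_{e\in W}c(e)\ge\sum_{e\in W}\ln\frac1{y(e)}\ge|W|\ln\frac{|W|}{2s}.$$

Summing over the pieces proves (b).

For (c), let $t_0<t_1<\cdots$ be the steps containing links at $v$. Then $\nu(v)$ is at most one plus the number of indices $i\ge1$ for which $\chi_{t_{i-1}}$ and $\chi_{t_i}$ lie in different windows. The links at $v$ in step $t_0$ are spontaneous. Hence $\sigma(v)$ pays for the initial one and for every index $i$ such that step $t_i$ has a spontaneous link at $v$.

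For each remaining $i$, choose an explained link $e$ at $v$ in step $t_i$. By Lemma 1(b),

$$\chi_{t_i}-\chi_{t_{i-1}}\le1+c(e)/\alpha\le2c(e)/\alpha.$$

The two positions are therefore separated with probability at most $2c(e)/(\alpha s)$. Each link is chosen at most twice, so (c) holds in expectation, and hence for some offset. ∎

**Corollary 1.** Every timeline has cost $\Omega(m\ln\Lambda)$.

*Proof.* We may assume $C\le m\ln\Lambda$. At most $C/\Lambda$ links are spontaneous, so $m'\ge m/2$. Simplicity and Lemma 2(c) give

$$\sum_W\sqrt{|W|}\le\sum_W|V(W)|\le\frac{2C}\Lambda+\frac{4C}{\alpha s}\le\frac{6m'\ln\Lambda}{\Lambda}.$$

Let $W$ be the piece containing a uniformly random explained link. We have shown that $\mathbb E|W|^{-1/2}\le6\ln\Lambda/\Lambda$. Jensen's inequality gives $\mathbb E\ln|W|\ge(2-o(1))\ln\Lambda$. Since $\ln(2s)=(3/2+o(1))\ln\Lambda$, Lemma 2(b) yields $C\ge(1/2-o(1))\alpha m'\ln\Lambda$. ∎

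The next lemma converts a partition back into a timeline.

**Lemma 3.** Let $E$ be partitioned into sets $F$, each with a subset $F^\circ$ satisfying $V(F^\circ)=V(F)$. List the sets by nondecreasing size. For each, output the step $F^\circ$, followed by $F\setminus F^\circ$ if it is nonempty. The resulting timeline costs at most

$$\sum_F\big(\Lambda|F^\circ|+2\alpha|F|\ln|F|\big)+O(m).$$

*Proof.* No link costs more than $\Lambda$. At the step $t$ of $F\setminus F^\circ$, every node of $V(F)$ has effective degree at least 1. No earlier step has more than $|F|$ links, so $d(V,t)\le2|F|/(1-\rho)$. Each link in this step therefore costs at most $2\alpha\ln|F|+O(1)$. ∎

### C. Ingredients of the reduction

We need hard set cover instances in which each set meets few others. They come from Feige's reduction [3] with constant parameters, as in Trevisan [4]. We include the argument to verify the bound on intersections.

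A *projection game* is a bipartite graph with sides $\mathcal A,\mathcal B$ and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$. We use the following consequence of the PCP theorem and parallel repetition [3], [5].

> There is an absolute constant $c_0$ such that, for every fixed $\zeta\in(0,1/2)$, it is NP-hard to distinguish satisfiable projection games from those in which no labeling satisfies more than a $\zeta$ fraction of the edges. This holds for biregular games with degrees and alphabet sizes at most $\zeta^{-c_0}$.

**Lemma 4.** Fix $\delta\in(0,1/4)$ and a sufficiently large integer $r$. Consider set systems in which each set has at most $r$ elements and meets fewer than $r^\delta$ other sets. Given such a system and an integer $q$, it is NP-hard to distinguish two cases:

* YES: some $q$ sets partition the universe.
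* NO: no family of at most $(1-4\delta)q\ln r$ sets covers it.

*Proof.* Put

$$h=\lceil1/\delta\rceil,\quad n_0=\lceil r^{1-\delta}\rceil,\quad J=(1-\delta)(h-1)\ln n_0,\quad \zeta=\frac{\delta}{2h^2J^2}.$$

Take a game as above. Its degrees and alphabet sizes are polylogarithmic in $r$.

For each $\psi\in\Sigma_B$, partition $[n_0]$ into $h$ numbered parts, placing all points independently and uniformly. A fixed choice of at most $J$ parts from distinct partitions misses a given point with probability at least $(1-1/h)^J\ge n_0^{\delta-1}$. It therefore covers $[n_0]$ with probability at most $\exp(-n_0^\delta)$. There are at most $(h|\Sigma_B|+1)^J$ choices. For large $r$, we can thus fix partitions for which no such choice is a cover.

The universe has one copy of $[n_0]$ for each tuple $(b,a_1,\dots,a_h)$, where $b\in\mathcal B$ and the $a_i$ are neighbors of $b$, with repetition allowed. For $a\in\mathcal A$ and $\varphi\in\Sigma_A$, the set $S(a,\varphi)$ takes part $i$ of partition $\pi_{ab}(\varphi)$ from that copy whenever $a_i=a$. Each set meets polylogarithmically many copies, and each copy meets polylogarithmically many sets. The bounds on sizes and intersections follow. With $q=|\mathcal A|$, a satisfying labeling gives the YES case.

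Now suppose that some cover has at most $(1-4\delta)q\ln r\le(1-3\delta)q\ln n_0$ sets. Let $\ell(a)$ be the list of labels $\varphi$ for which it uses $S(a,\varphi)$. In a random tuple each $a_i$ is uniform, and $J\ge(1-2\delta)h\ln n_0$. By Markov's inequality, $\sum_i|\ell(a_i)|\le J$ with probability at least $\delta$.

The cover of such a copy must use two different parts of one partition. So for some fixed $i\ne i'$, with probability at least $\delta/h^2$, the lists of $a_i$ and $a_{i'}$ have size at most $J$ and contain labels with the same projection.

Label each $a$ randomly from its list. Label each $b$ by projecting an independent random label from the list of a random neighbor. Empty lists are treated arbitrarily. In expectation, this satisfies at least a fraction $\delta/(h^2J^2)>\zeta$ of the edges. Games of value at most $\zeta$ therefore give the NO case. ∎

**Lemma 5.** Fix $M$ and a power of two $L\ge2$. Given an index set $\mathcal S$, one can construct in polynomial time a set $Y$ and partitions $P_S$ of $Y$, for $S\in\mathcal S$, into blocks of size $L$, such that the incidence graph of points and blocks has no cycle of length at most $M$.

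*Proof.* Take the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge\max\{L,|\mathcal S|\}$. Identify $\mathcal S$ with a subset of $\mathbb F$, and choose an additive subgroup $Z$ of order $L$. Let $Y$ be the group of $2\times2$ matrices over $\mathbb F[z]/(z^{M+1})$ that are congruent to $I$ modulo $z$. Its order is $|\mathbb F|^{4M}$.

Put $N_a=(1,a)^{\mathsf T}(a,1)$. Then

$$N_{a_1}\cdots N_{a_j}=\prod_{i<j}(a_i+a_{i+1})\cdot(1,a_1)^{\mathsf T}(a_j,1).\tag{3}$$

In particular $N_a^2=0$, so $\{I+fzN_a:f\in Z\}$ is a subgroup of order $L$. Let $P_a$ consist of its left cosets.

A cycle through $j\le M$ blocks would give $\prod_{i=1}^j(I+f_izN_{a_i})=I$, with all $f_i\ne0$ and $a_i\ne a_{i+1}$. By (3), the coefficient of $z^j$ in this product is nonzero, a contradiction. ∎

### D. Proof of Theorem 1

Set

$$\delta=\varepsilon/15,\quad r=\lfloor\Lambda^{1-3\delta}\rfloor,\quad k=\lceil r^\delta\rceil,\quad \gamma=(1-4\delta)\ln r,$$

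and let $L$ be the power of two in $[\Lambda,2\Lambda)$. Then $k\to\infty$ and $k^2r=O(\Lambda^{1-\delta})$.

**Balancing the set system.** Take an instance from Lemma 4. We may assume that every element lies in some set, since otherwise it is visibly a NO instance. Greedily color the sets with $k$ colors so that sets of the same color are disjoint. Let $(U,\mathcal S)$ be the disjoint union of $k$ copies of the instance, one for each cyclic shift of the colors.

In the YES case, $U$ is partitioned by sets $S_{ij}$, for $i\in[q]$ and $j\in[k]$, where $S_{ij}$ has color $j$. In the NO case, every cover of $U$ has more than $k\gamma q$ sets.

**The network.** Apply Lemma 5 to $\mathcal S$. For $g\in Y^k$, $x\in U$ and $j\in[k]$, define $D_j(g,x)$ as follows. If $x$ lies in a set $S$ of color $j$, then $D_j(g,x)$ is the block of $P_S$ containing $g_j$. Otherwise it is $\{g_j\}$.

There is a node $(o,g)$, called a *user*, for every vertex $o$ of $K_{q,q}$ and every $g\in Y^k$. Let $n=2q|Y|^k$ be the number of users. There are two kinds of links.

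* For each $x\in U$, a *spoke* of type $x$ joins $(o,g)$ to the node $(o,x,D_1(g,x),\dots,D_k(g,x))$, called a *hub*.
* For each edge $oo'$ of $K_{q,q}$, a *rung* joins $(o,g)$ to $(o',g)$.

There are $nq/2$ rungs. The graph is simple, and it has polynomial size because $k$ and $M$ are constants. All links receive the same timestamp.

**The YES case.** Split $K_{q,q}$ into $q$ perfect matchings. Choose an index $i$, an edge $oo'$ of the $i$-th matching, and a box $Q_1\times\dots\times Q_k$ with $Q_j\in P_{S_{ij}}$. Consider the $2L^k$ users $(o,g)$ and $(o',g)$ with $g$ in this box. Let $F$ consist of the $L^k$ rungs between them, together with their spokes of types in $\bigcup_jS_{ij}$. Over all choices, these $nq/(2L^k)$ sets partition the links.

For $x\in S_{ij}$, the hub of type $x$ does not change as $g_j$ ranges over $Q_j$. Hence $F$ meets at most $2krL^{k-1}$ hubs. Let $F^\circ$ consist of the rungs and one spoke per hub. Then

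$$|F^\circ|\le L^k(1+2kr/L)=(1+o(1))L^k.$$

Moreover $|F|\le3krL^k$, so $|F|\ln|F|=O(k^2rL^k\ln\Lambda)=o(\Lambda L^k)$. Lemma 3 gives a timeline with

$$C\le(1+o(1))\,\Lambda nq/2.\tag{4}$$

**The NO case.** We first show that a piece of any shape behaves like $k$ sets at each user.

*Claim.* Let $W$ be any set of at most $M$ links. Each user met by $W$ can be assigned at most $k$ sets of $\mathcal S$ so that the type of every spoke of $W$ lies in a set assigned to its user, with at most one exceptional spoke per hub met by $W$.

For each color $j$, form a subgraph $H_j$ of the incidence graph of Lemma 5. For every spoke of $W$ with user $(o,g)$ whose type $x$ lies in a set of color $j$, include the incidence between $g_j$ and $D_j(g,x)$. The graph $H_j$ has at most $M$ edges, so it is a forest. Root each of its trees at a point. Whenever $g_j$ has a parent block in $H_j$, and this block belongs to $P_S$, assign $S$ to $(o,g)$.

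Consider an exceptional spoke, with user $(o,g)$ and type $x$. If $x$ lies in a set of color $j$, then $D_j(g,x)$ is adjacent to $g_j$ in $H_j$ but is not its parent. Thus $g_j$ is the parent of $D_j(g,x)$. For all other $j$, we have $D_j(g,x)=\{g_j\}$. The hub therefore determines every coordinate of $g$, as well as $o$ and $x$. This proves the claim.

Now take any timeline, with cost $C$ and with $N_{\rm sp}\le C/\Lambda$ spontaneous links. Apply the claim to each piece from Lemma 2.

Every user $v$ has a spoke of each type. We obtain a cover of $U$ from the at most $k\nu(v)$ sets assigned to $v$, together with one further set for each of its exceptional or spontaneous spokes. Summing the sizes of these $n$ covers gives

$$nk\gamma q\le k\sum_{\text{users}}\nu(v)+\sum_{\text{hubs}}\nu(v)+N_{\rm sp}.$$

Only rungs join two users, and no link joins two hubs. Hence

$$\sum_{\text{users}}\sigma(v)\le N_{\rm sp}+\frac{nq}2,\qquad\sum_{\text{hubs}}\sigma(v)\le N_{\rm sp}.$$

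We apply Lemma 2(c) and divide by $k$:

$$\Big(\gamma-\frac12\Big)nq\le\frac C\Lambda\Big(1+\frac2k+\frac4{\alpha\sqrt\Lambda}\Big).$$

Every timeline therefore satisfies

$$C\ge(1-o(1))\,\Lambda nq\gamma.\tag{5}$$

The ratio of (5) to (4) is $(2-o(1))(1-4\delta)(1-3\delta)\ln\Lambda$. This exceeds $(2-\varepsilon)\ln\Lambda$ when $p_e$ is sufficiently small. ∎

The factor 2 comes from the rungs. In the YES case almost every spontaneous link activates two users. In the NO case there are too few rungs for this saving to matter.

### E. Comparison with diffusion

In the independent cascade (IC) model of [1], an activation with $j>0$ neighbors activated in the preceding step has likelihood $1-(1-p_n)^j$. Any other activation has likelihood $p_e$.

**Proposition 1.** For fixed $0<p_e\le p_n<1$, no polynomial-time algorithm approximates the negative log-likelihood of OD under IC within $\Lambda/(20\ln(1/p_n))$, unless P = NP.

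*Proof.* By Håstad [6], it is NP-hard to distinguish 2-colorable 4-uniform hypergraphs $(V',E')$ from those in which every 2-coloring leaves at least $1/9$ of the hyperedges monochromatic.

Create $R$ early and $R$ late nodes for each hyperedge, all adjacent to its four members. The target step contains $V'$ and the early nodes. The next step contains the late nodes.

Given a proper coloring, place the red vertices first, and then the blue vertices together with the early nodes. The cost is at most $\Lambda|V'|+2R|E'|\ln(1/p_n)$.

Conversely, given any disaggregation, color blue exactly the vertices in its last substep. An all-blue hyperedge has spontaneous early nodes, and an all-red hyperedge has spontaneous late nodes. In the second case, the cost is thus at least $\Lambda R|E'|/9$. Taking $R$ to be a large constant multiple of $|V'|$ completes the proof. ∎

## IV. Solutions

**Theorem 2.** Fix $\lambda\in(0,\infty]$, $\alpha>0$ and $p_n\in(0,1]$. For every sufficiently small fixed $p_e$, both OD and OTR under model (1) have deterministic approximation algorithms with ratio $2\ln\ln(1/p_e)+O(1)$. Their running time is at most $m^{M+O(1)}$ times a constant depending on the parameters.

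### A. Disaggregating a snapshot

Define the *price* of a nonempty set of links as

$$p(F)=\Lambda|V(F)|+2\alpha|F|\ln|F|.$$

**Algorithm 1** Disaggregation by cheapest pieces

**Require:** A snapshot with link set $E$
**Ensure:** A timeline of $E$
1: $E'=E$
2: **while** $E'\ne\emptyset$ **do**
3: &emsp;Select $F\subseteq E'$ with $1\le|F|\le M$ minimizing $p(F)/|F|$
4: &emsp;Let $F^\circ$ be a spanning forest of $F$
5: &emsp;$E'=E'\setminus F$
6: **end while**
7: **return** the timeline of Lemma 3 for the selected sets

*Proof of Theorem 2 for snapshots.* Step 3 is an exhaustive search, which gives the running time. By Lemma 3, the output costs at most $\sum_Fp(F)+O(m)$. Charge $p(F)/|F|$ to each link of a selected set $F$. A single link has price $2\Lambda$, so no charge exceeds $2\Lambda$.

Apply Lemma 2 to an optimal timeline, of cost $C^\star$. Its spontaneous links are charged at most $2C^\star$ in total.

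Consider one of its pieces $W$, and put $n_W=|V(W)|$. When the $j$-th last link of $W$ is removed, at least $j$ links of $W$ are still available, and any $j$ of them form a candidate in Step 3. That link is therefore charged at most

$$\min\{2\Lambda,\ \Lambda n_W/j\}+2\alpha\ln|W|.$$

Split the sum over $j$ at $n_W$ and use $\ln u\le\ln\Lambda+u/\Lambda$. The total charge to $W$ is at most

$$(2+\ln\Lambda)\Lambda n_W+|W|+2\alpha|W|\ln|W|.$$

Lemma 2(c) gives $\Lambda\sum_Wn_W\le(2+O(\Lambda^{-1/2}))C^\star$. By Lemma 2(b), the remaining terms sum to $O(m\ln\Lambda+C^\star)$, which is $O(C^\star)$ by Corollary 1. The output thus costs at most $(2\ln\Lambda+O(1))C^\star$. ∎

### B. Full algorithm for OD and OTR

For general inputs we must bound the effect of one period on the next. Call $\Gamma\subseteq E$ a *segment* of $\Delta$ if every other link occurs either no later than all links of $\Gamma$ or no earlier than all of them. Let $C_\Gamma(\Delta)$ be the total cost of the links of $\Gamma$. Let $\Delta|_\Gamma$ be the timeline obtained by deleting all other links and the emptied steps.

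**Lemma 6.** There is a constant $\kappa$, depending on the parameters including $p_e$, such that every segment satisfies:

(a) $C(\Delta|_\Gamma)\le C_\Gamma(\Delta)+2\alpha|\Gamma|+\kappa$;

(b) $C_\Gamma(\Delta)\le C(\Delta|_\Gamma)+2\alpha|\Gamma|+\kappa\ln(2H)$, if no step of $\Delta$ has more than $H$ links.

*Proof.* The links of $\Gamma$ occupy consecutive steps $t_0,\dots,t_1$. For $t_0<t\le t_1$, let $\omega_t$ be the share of $d(V,t)$ due to links outside $\Gamma$. All such contributing links occur by step $t_0$. Writing $w'_t$ for the corresponding weights in $\Delta|_\Gamma$, we have

$$(1-\omega_t)w'_t(v)\le w_t(v)\le w'_t(v)+\omega_t.\tag{6}$$

(a) Only links explained in $\Delta$ can become more expensive, and their endpoints have weight above $\eta$. If $\omega_t\le\eta/2$, then by (6) these endpoints keep at least half their weight. The cost of the link then rises by at most $\alpha\ln4\le2\alpha$.

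Since $\omega_{t+1}=(1-\theta_t)\omega_t$ for $t_0<t<t_1$, we have $\omega_t\le\exp(1-(\chi_t-\chi_{t_0}))$. The remaining explained links of $\Gamma$, including those in step $t_0$, thus have positions within $1+\ln(2/\eta)$ of $\chi_{t_0}$. By Lemma 1(a), their number is bounded in terms of $\eta$. Each costs at most $\Lambda$.

(b) We have $d(V,t)\ge2$, so $\omega_t\le H\rho^{t-1-t_0}/(1-\rho)$. After the first $O(\ln(2H))$ steps of the segment, this is at most $1/2$. From then on, (6) shows that a link costs at most $2\alpha$ more in $\Delta$ than in $\Delta|_\Gamma$. Each earlier step contains at most $2/\eta$ links explained in $\Delta|_\Gamma$. Only these can become more expensive, each by at most $\Lambda$. ∎

*Proof of Theorem 2 in general.* Let $R=2\ln\Lambda+O(1)$ be the ratio for snapshots. Choose a constant $N\ge M$ with $3\kappa\ln(4N)\le N$, large enough that $3\kappa\ln(2m)\le m$ for all $m>N$. Inputs with $m\le N$ are solved exhaustively.

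*OTR.* Every input step with more than $N$ links forms its own group. Scan the other steps in order, closing the current group when it reaches $N$ links, or when a large step or the end of the input is reached. These groups have at most $2N$ links each. In total there are at most $2m/N+1\le3m/N$ groups.

Treat each group as a separate instance. Run Algorithm 1 on the large steps, solve OTR exactly on the other groups, and concatenate the results. This timeline is feasible, and none of its steps has more than $2N$ links.

Each group is a segment of an optimal timeline, and the restriction to it is feasible for the group. By Lemma 6(a), the optima of the groups sum to at most $C^\star+O(m)$. By Lemma 6(b), concatenation adds $O(m)$. The output therefore costs at most

$$R\,(C^\star+O(m))+O(m)=(2\ln\Lambda+O(1))\,C^\star,$$

where the last step uses Corollary 1.

*OD.* Run Algorithm 1 on the target step and keep all other steps. The same calculation applies with $H=m$ and at most three segments: the links before, in and after the target. ∎

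Table I summarizes the bounds.

| Problem | Model | Algorithm | NP-hard ratio |
|---|---|---|---|
| OD | Growth, $\lambda>0$ | $2\ln\Lambda+O(1)$ | $(2-\varepsilon)\ln\Lambda$ |
| OTR | Growth, $\lambda>0$ | $2\ln\Lambda+O(1)$ | $(2-\varepsilon)\ln\Lambda$ |
| OD | IC, $p_n<1$ | – | $\Omega(\Lambda)$ |

TABLE I. APPROXIMATION RATIOS FOR THE NEGATIVE LOG-LIKELIHOOD, FOR SMALL FIXED $p_e$ AND $\Lambda=\ln(1/p_e)$.

**Independent causes.** Replacing (1) by $1-(1-p_e)(1-p_ny(e)^\alpha)$ changes each likelihood by a factor of at most 2. By Corollary 1, this changes the cost of every timeline by a factor $1+O(1/\ln\Lambda)$. Theorems 1 and 2 therefore hold as stated.

**The role of decay.** For $\lambda=0$, Lemma 1 still holds and $\chi_T\le1+\ln m$. With $p_e$ fixed, only logarithmically many links can then be explained, so all timelines have asymptotically equal cost as $m\to\infty$. Theorem 1 thus needs the assumption $\lambda>0$.

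## V. Related Work

The closest work is [1], which introduced OD and OTR. Its submodular $\frac12$-guarantee concerns maximization over one binary split, and does not bound the cost of the final timeline. Earlier, DiTursi, Katsios and Bogdanov [2] solved aggregation for independent cascades by dynamic programming. Magner, Kaminski and Bogdanov [7] gave a fast statistical estimator for the clock of an oversampled cascade. Neither treats the disaggregation of link events. We know of no earlier approximation ratio or inapproximability factor for OTR in a growth model.

Our pieces resemble the subgraphs in SONET edge partition [8] and traffic grooming. For a fixed capacity $g$, Flammini et al. [9] approximate grooming within $2\ln g+o(\ln g)$, and Amini, Pérennes and Sau [10] prove APX-completeness. Timelines have no prescribed capacity, and their pieces may contain $M=e^{\Theta(\Lambda)}$ links. A ratio logarithmic in the capacity would therefore be trivial here.

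Algorithm 1 and its charging argument adapt greedy weighted set cover [11]. The random windows in Lemma 2 use the shifting technique of [12]. Lemma 4 is a version of the reductions in [3], [4], phrased through projection games as in [13]. Obtaining large girth from matrix groups, as in Lemma 5, goes back to Margulis [14]. Our additions are the passage from arbitrary timelines to bounded pieces, the use of the network of Section III-D to bound the likelihood, and the matching analysis for general inputs.

## VI. Conclusion

For preferential attachment with exponential decay and a fixed likelihood floor $p_e$, the approximation threshold of both OD and OTR is $(2+o(1))\ln\ln(1/p_e)$, unless P = NP. The lower bound covers every polynomial-time method, including any efficient scheme that alternates aggregation and disaggregation as suggested in [1].

The matching algorithm establishes the threshold but is not practical, since its exponent grows polynomially in $1/p_e$. It remains open which ratio is achievable with an exponent independent of $p_e$, or when $p_e$ shrinks polynomially with the size of the network. It is also open whether the threshold is the same for power-law decay.

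## References

[1] D. J. DiTursi, C. S. Kaminski, and P. Bogdanov, "Optimal timelines for network processes," in *ICDM*, 2019.

[2] D. J. DiTursi, G. A. Katsios, and P. Bogdanov, "Network clocks: Detecting the temporal scale of information diffusion," in *ICDM*, 2017.

[3] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[4] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *STOC*, 2001.

[5] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.

[6] J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, no. 4, 2001.

[7] A. Magner, C. Kaminski, and P. Bogdanov, "Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiment," arXiv:2109.10937, 2021.

[8] O. Goldschmidt, D. S. Hochbaum, A. Levin, and E. V. Olinick, "The SONET edge-partition problem," *Networks*, vol. 41, no. 1, 2003.

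[9] M. Flammini, L. Moscardelli, M. Shalom, and S. Zaks, "Approximating the traffic grooming problem," in *ISAAC*, 2005.

[10] O. Amini, S. Pérennes, and I. Sau, "Hardness and approximation of traffic grooming," *Theoretical Computer Science*, vol. 410, 2009.

[11] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, vol. 4, no. 3, 1979.

[12] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, vol. 32, no. 1, 1985.

[13] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover," *Theory of Computing*, vol. 11, 2015.

[14] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, vol. 2, no. 1, 1982.
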